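# Robust Overbooking with Adjustable Regret: Optimal Nested Booking Limits for Ranked Fare Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single leg with hard capacity and bounded demand, Lan (2023) shows that nested booking limits minimize adjustable regret among online policies, and leaves overbooking open. That theorem is extended here to every loss that is nondecreasing in demand, is not raised by upgrading a booking, and is quasiconvex in the bookings of each class. Each deterministic online policy is matched or beaten by one static nested policy on all such losses at once. For divisible demand and suitably ranked classes, this solves joint overbooking and capacity control with uncertain class-dependent show-up rates, uncertain capacity and fare-dependent denial costs. The solution is optimal among randomized policies as well. It comes from a linear program, of polynomial size for finitely many environments, and has a closed form for nonrefundable fares with a sufficiently large common denial cost. The limits may have to count revenue instead of seats, as seat-based limits can be worse by an unbounded factor.

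**Keywords:** revenue management, overbooking, adjustable regret, robust optimization, competitive analysis

## 1. Introduction

Revenue management (RM) on a flight leg involves two linked decisions: how many bookings to take, and how to divide them among the fare classes. Classical models base both on distributions of demand and no-shows, which are hard to estimate in new or unstable markets. Robust models ask only for bounds, and return a guarantee that holds for every order of arrivals.

The robust theory is well developed when capacity is a hard limit. Ball and Queyranne (2009) find the best competitive ratio without demand information, and Lan et al. (2008) bring in lower and upper bounds on demand. Lan (2023) adopts the adjustable regret minimization (ARM) criterion of Lan (2021), whose parameter $\beta\ge0$ controls conservatism. That paper derives nested booking limits in closed form, proves them optimal among online policies, and names overbooking as a direction for further work. Forecasts are incorporated by Balseiro et al. (2022) and Golrezaei et al. (2023), and nested resource classes by Ahmadi-Javid and Mohammadi (2027), again with hard capacity.

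Less is known when capacity can be oversold. The closest work is Lan et al. (2011), which gives closed-form nested limits for relative regret when the no-show rate and the denial cost are common to all classes. Compensation proportional to the fare is the subject of the buyback problem (Babaioff et al. 2009, Badanidiyuru and Kleinberg 2009, Ekbatani et al. 2022). Convex costs of total sales are treated by Tan et al. (2023). These last two lines of work find optimal competitive ratios without demand bounds or no-shows.

This paper extends the theorem of Lan (2023) in four ways, for every $\beta\ge 0$.

1. Static nested policies are optimal among deterministic online policies for any loss with three ordinal properties, in both discrete and continuous problems (Theorem 2). Neither a hard capacity nor joint convexity is required.
2. A backward recursion decides whether a given guarantee can be met, subject to a semicontinuity condition in continuous problems (Theorem 3). It solves the discrete problem of Lan (2023) in polynomial time, in place of a mixed integer program.
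3. For divisible demand and ranked classes, a linear program gives the exact minimax regret with class-dependent show-up rates and denial costs (Theorem 4). For nonrefundable fares and a sufficiently large common denial cost, it is solved in closed form (Theorem 5).
4. Limits that count seats can be arbitrarily far from optimal where limits that count revenue are optimal. Without the ranking, every nested policy can be suboptimal (Propositions 5 and 6).

Several ingredients are borrowed. The low-before-high adversary and the critical class come from Lan et al. (2008) and Lan (2023). Accepting as little as a target guarantee permits goes back to El-Yaniv et al. (2001) and is used in RM by Ma et al. (2021). Ordering classes by the ratio of fare to show-up rate appears in the stochastic model of Freund and Zhao (2023). Banerjee et al. (2026) give an order-based minimax analysis of a different allocation problem.

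The new step concerns the upper bound. With hard capacity, accepting all remaining requests is best whenever they fit. With overbooking this is false, since an extra booking can lose money. Propositions 2 and 3 show that whenever it fails, the analysis can move to a higher critical class.

Section 2 specifies the problem, and Section 3 reduces the scenarios. Section 4 derives the optimal policies, Section 5 works out examples, and Section 6 concludes.

## 2. Problem Specification

There are $m$ classes with fares $f_1\ge\dots\ge f_m>0$. Quantities lie in $\mathbb K=\mathbb Z_+$ for *discrete* problems, where requests have unit size. They lie in $\mathbb K=\mathbb R_+$ for *continuous* problems, where requests have any size and can be partly accepted.

A scenario $I$ is a finite sequence of requests, and its profile $d(I)\in\mathbb K^m$ lists the total demand by class. Given $L\le U$ in $\mathbb K^m$, the uncertainty set is $\Omega=\{I:L\le d(I)\le U\}$. The low-before-high sequence $\mathrm{LBH}(d)$ presents the demands $d_m,\dots,d_1$ in this order, with one request per class in continuous problems.

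An online policy $\pi$ decides on each request using only the requests seen so far, and ends with a booking vector $a^\pi(I)\le d(I)$. Performance is measured by a family of losses $M_p(d,a)\in[-\infty,\infty]$, defined for $d,a\in\mathbb K^m$ with $L\le d\le U$. The *guarantee* of $\pi$ is
$$Z(\pi)=\sup_p\ \sup_{I\in\Omega}M_p\big(d(I),a^\pi(I)\big).$$
For a randomized policy the expected loss is used, with $p$ and $I$ fixed in advance. Let $e_i$ be the $i$th unit vector.

**Definition 1 (Regular Losses).** *Fix positive weights $\rho_1,\dots,\rho_m$, all equal to one in discrete problems. A family of losses is regular for $\rho$ if each member $M$ satisfies the following.*

- *(R1) $M(d,a)$ is nondecreasing in $d$.*
- *(R2) $M(d,a+te_i/\rho_i)\le M(d,a+te_j/\rho_j)$ for $i<j$ and $t\in\mathbb K$.*
- *(R3) $M(d,a+te_i)\le\max\{M(d,a),\,M(d,a+t'e_i)\}$ for every $i$ and all $t\le t'$ in $\mathbb K$.*

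Thus more demand can only raise the benchmark, upgrades at the exchange rates $\rho$ do no harm, and the loss is quasiconvex in each class separately. Three models are of interest.

**Hard capacity.** Let $R^*(d)$ be the hindsight revenue with $n$ seats. The problem of Lan (2023) is described by two losses. One is $\beta R^*(d)-f\cdot a$. The other equals $+\infty$ if $\sum_i a_i>n$ and $-\infty$ otherwise. Both are regular for unit weights.

**Overbooking.** Demand is continuous, and an environment $\theta\in\Theta$ is revealed after booking closes. It determines the capacity $n>0$, the show-up rates $q_i\in[0,1]$, the revenues $r_i\ge0$ per booking net of no-show refunds, and the costs $v_i\ge0$ per denied passenger. These data are bounded over $\Theta$, and their dependence on $\theta$ is left implicit. The net revenue and its hindsight optimum are
$$\Phi_\theta(a)=r\cdot a-\min\Big\{v\cdot s:\ 0\le s_i\le q_ia_i,\ \sum_i(q_ia_i-s_i)\le n\Big\},\qquad \Phi^*_\theta(d)=\max_{0\le y\le d}\Phi_\theta(y). \tag{1}$$
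The ARM losses are $\beta\Phi^*_\theta(d)-\Phi_\theta(a)$ for $\theta\in\Theta$. Their regularity is examined in Section 4. Taking $q_i=1$, $r=f$ and $v=(1+\gamma)f$ gives the fractional buyback problem with demand bounds.

**Random no-shows.** Demand is discrete, and each class $i$ booking shows up independently with probability $q_i$. Let $X(a)$ be the number of shows, and let $\Phi(a)=r\cdot a-\mathbb E\,C(X(a))$, where $C$ is convex with increments in $[0,V]$. Then
$$\Phi(a+e_i)-\Phi(a)=r_i-q_i\,\mathbb E\big[C(X(a)+1)-C(X(a))\big].$$
The expectation lies in $[0,V]$ and is nondecreasing in $a$. Hence the loss $\beta\max_{y\le d}\Phi(y)-\Phi(a)$ satisfies (R1) and (R3). It also satisfies (R2) whenever $r_i-r_{i+1}\ge V(q_i-q_{i+1})^+$ for all $i<m$.

## 3. Scenario Reduction

Write $\sigma_k(a)=\sum_{i\ge k}\rho_ia_i$, with $\sigma_{m+1}(a)=0$.

**Definition 2 (Weighted Nested Policy).** *Given bucket sizes $x\in\mathbb K^m$ with $x\le U$, set $b_k=\sigma_k(x)$. The policy $\mathrm{NB}_\rho(x)$ accepts as much of each request as it can while keeping $\sigma_k(a)\le b_k$ for all $k$.*

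Unit weights give the standard nested booking limits, which count seats. The weights $\rho=f$ give limits that count revenue. In a continuous problem, replacing each class $i$ quantity by $\rho_i$ times that quantity makes all weights one. Propositions 1–3 and Theorems 1–3 are therefore proved for unit weights only, and the subscript $\rho$ is dropped in their proofs.

The *splice* of two vectors at class $c\in\{1,\dots,m+1\}$ is
$$[y|x]_c=(y_1,\dots,y_{c-1},x_c,\dots,x_m).$$
All vectors of quantities lie in $\mathbb K^m$. In the next three propositions, $\ell$ is any function of the booking vector that satisfies (R2) and (R3).

**Proposition 1 (Upgrade Dominance).** *If $\sigma_1(a)=\sigma_1(a')$ and $\sigma_k(a)\le\sigma_k(a')$ for all $k$, then $\ell(a)\le\ell(a')$.*

*Proof.* Start from $a'$. For $k=m,\dots,2$ in turn, move the amount $\sigma_k(a')-\sigma_k(a)$ from class $k$ to class $k-1$. Class $k$ holds $\sigma_k(a')-\sigma_{k+1}(a)$ before its move and $a_k\ge0$ after it. The process ends at $a$, and by (R2) no move increases $\ell$. $\square$

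The next result says that once a booking vector would gain from shedding bookings in classes $1,\dots,k$, it cannot gain from more bookings in class $k$.

**Proposition 2 (Persistence of Excess).** *Suppose $y\le a$, $y_i=a_i$ for $i>k$, and $\ell(y)<\ell(a)$. Then $\ell(a+te_k)\ge\ell(a)$ for all $t\in\mathbb K$.*

*Proof.* Let $a^h=[a|y]_{h+1}$, so that $a^0=y$ and $a^k=a$. Take the largest $h\in\{1,\dots,k\}$ with $\ell(a^{h-1})<\ell(a)$. Then
$$\ell(a^{h-1})<\ell(a)\le\ell(a^h).$$
The vector $a^h$ arises from $a^{h-1}$ by adding class $h$ bookings. So (R3) gives $\ell(a^h+\tau e_h)\ge\ell(a^h)$ for every $\tau\in\mathbb K$.

The difference $a+te_k-a^h$ is nonnegative and vanishes in the classes $i<h$. Let $\tau$ be the sum of its entries. Upgrading all of it to class $h$ gives, by (R2),
$$\ell(a+te_k)\ge\ell(a^h+\tau e_h)\ge\ell(a^h)\ge\ell(a).\qquad\square$$

**Proposition 3 (Splice Reduction).** *Let $a$ be the outcome of $\mathrm{NB}_\rho(x)$ on any sequence with profile $d$, whether or not it lies in $\Omega$. There is $j\in\{1,\dots,m+1\}$ such that*
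$$\ell(a)\le\ell([y|x]_j)\quad\text{for all }y\le d.$$

*Proof.* Call a vector $P$ admissible if $\sigma_k(P)\le b_k$ for all $k$, and put $P^l=[d|x]_l$. The following fact is used twice.

$(*)$ If $P$ is admissible, $\sigma_l(P)=b_l$, and $P_i=d_i$ for $i<l$, then $P^l$ is admissible and $\ell(P)\le\ell(P^l)$.

Indeed, $\sigma_k(P^l)=\sigma_k(P)$ for $k\le l$, and $\sigma_k(P^l)=b_k\ge\sigma_k(P)$ for $k>l$. So Proposition 1 applies.

Let the critical class $c$ be the least index with $\sigma_c(a)=b_c$. It exists because $m+1$ qualifies. A class $i$ request is refused, wholly or partly, only if a limit of index at most $i$ is reached, and that limit stays reached. Hence $a_i=d_i$ for $i<c$. By $(*)$, the set
$$J=\{l:\ P^l\text{ is admissible and }\ell(a)\le\ell(P^l)\}$$
contains $c$. Let $j=\min J$. It suffices to show that $\ell(P^j)\le\ell([y|x]_j)$ for all $y\le d$.

Suppose this fails for some $y$, which forces $j\ge2$. Put
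$$t=\min_{l<j}\big(b_l-\sigma_l(P^j)\big),\qquad P=P^j+te_{j-1},$$
and let $l<j$ attain the minimum. Proposition 2 with $k=j-1$ gives $\ell(P^j)\le\ell(P)$. The vector $P$ is admissible, has $\sigma_l(P)=b_l$, and agrees with $d$ in the classes $i<l$. By $(*)$, $P^l$ is admissible and
$$\ell(a)\le\ell(P^j)\le\ell(P)\le\ell(P^l).$$
Thus $l\in J$, contrary to the choice of $j$. $\square$

For $c=1,\dots,m+1$, define
$$H_c(x)=\sup_p\ \sup_{L\le d\le U}\ \inf_{y\le d}M_p\big(d,[y|x]_c\big),\qquad H(x)=\max_cH_c(x). \tag{2}$$
This is the worst loss of a manager who is committed to $x_c,\dots,x_m$ but books the higher classes with hindsight. It depends on $x$ only through $x_c,\dots,x_m$, so $H_{m+1}$ is a constant. By (R1), the supremum in $H_c$ can be restricted to profiles with $d_i=U_i$ for $i\ge c$.

**Theorem 1 (Reduction by Splices).** *If the losses are regular for $\rho$, then $Z(\mathrm{NB}_\rho(x))\le H(x)$ for every $x\le U$.*

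*Proof.* Given $p$ and $I\in\Omega$ with profile $d$, apply Proposition 3 to $\ell=M_p(d,\cdot)$. The loss on $I$ is at most $H_j(x)$ for some $j$. $\square$

## 4. Optimal Policy

The bound of Theorem 1 is first shown to be unbeatable. It is then minimized, in general and for the overbooking model.

**Theorem 2 (Optimality of Nested Policies).** *Let $\pi$ be a deterministic online policy for a discrete or continuous problem, and let $x=a^\pi(\mathrm{LBH}(U))$. For every family of losses that is regular for $\rho$,*
$$Z(\mathrm{NB}_\rho(x))=H(x)\le Z(\pi).$$
*In a continuous problem whose losses are also finite and convex in $a$, the same holds for a randomized $\pi$, with $x=\mathbb E\,a^\pi(\mathrm{LBH}(U))$.*

*Proof.* Fix $c$, $p$ and a profile $d\in[L,U]$ with $d_i=U_i$ for $i\ge c$. The sequences $\mathrm{LBH}(d)$ and $\mathrm{LBH}(U)$ coincide through class $c$. So the outcome of $\pi$ on $\mathrm{LBH}(d)$ is $[y|x]_c$ for some $y\le d$. This gives $Z(\pi)\ge H_c(x)$ for every $c$.

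The policy $\mathrm{NB}(x)$ also accepts exactly $x$ on $\mathrm{LBH}(U)$, so the same lower bound applies to it. Theorem 1 then gives equality.

For a randomized $\pi$, accepting the expected amount of each request is a deterministic online policy. By Jensen's inequality its guarantee is no larger than $Z(\pi)$. $\square$

The vector $x$ does not depend on the losses. For fixed weights, one static policy therefore does at least as well as $\pi$ for all $\beta$ and all regular cost models together.

The theorem also applies in the middle of the booking process. After demand $d^0$ and bookings $a^0$, the remaining demand lies between $(L-d^0)^+$ and $U-d^0$, and the losses $M_p(d^0+d,a^0+a)$ are regular. Nested policies thus suffice for the continuation, even if $\beta$ has just been changed.

**Theorem 3 (Backward Recursion).** *Let the losses be regular for $\rho$. In a continuous problem, assume that each $H_c$ is lower semicontinuous in $x_c$. Given $z\in\mathbb R$, choose for $c=m,\dots,1$ the least $x_c\in\mathbb K\cap[0,U_c]$ with $H_c(x)\le z$. Some deterministic online policy has guarantee at most $z$ if and only if $H_{m+1}\le z$ and all these choices exist. In that case $\mathrm{NB}_\rho(x)$ is such a policy.*

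*Proof.* Sufficiency is Theorem 1. For necessity, Theorem 2 provides a bucket vector $x^*$ with $H(x^*)\le z$. Assume inductively that $x^*$ agrees with the values $x_{c+1},\dots,x_m$ chosen so far. Then $x^*_c$ is a candidate at step $c$, so a least candidate $x_c\le x_c^*$ exists. It remains to find $x'\le U$ that agrees with $x_c,\dots,x_m$ and has $H(x')\le z$.

Let $x'$ be the outcome of $\mathrm{NB}(x^*)$ on $\mathrm{LBH}([U|x]_c)$. All demand in the classes $i\ge c$ is accepted, so $x'_i=x_i$ there. Hence $H_k(x')\le z$ for $k\ge c$.

Now fix $k<c$, an index $p$, and $d\in[L,U]$ with $d_i=U_i$ for $i\ge k$. Put $\ell=M_p(d,\cdot)$ and $\tilde d=[d|x]_c$. Let $a$ be the outcome of $\mathrm{NB}(x^*)$ on $\mathrm{LBH}(\tilde d)$. Since $\tilde d$ and $[U|x]_c$ agree in the classes $i\ge k$, there is $a=[a|x']_k$, and also $a\le d$. By (2), it suffices to prove $\ell(a)\le z$.

Proposition 3 gives $j$ with $\ell(a)\le\ell([y|x^*]_j)$ for all $y\le\tilde d$.

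**Case 1:** $j\le c$. The profiles $\tilde d$ and $d$ agree in the classes $i<j$, so $\ell(a)\le H_j(x^*)\le z$.

**Case 2:** $j>c$. Every vector $[y|x]_c$ with $y\le d$ is at most $\tilde d$ and agrees with $x^*$ in the classes $i\ge j$. It is therefore among the vectors compared with $a$, and $\ell(a)\le H_c(x)\le z$. $\square$

Consider the discrete hard-capacity problem with integer $n$ and rational data, and let $G_c=\max_{L\le d\le U}\{\beta R^*(d)-\sum_{i<c}f_id_i\}$. Each $G_c$ is the value of a linear program with a totally unimodular matrix. The recursion reads
$$x_c=\max\Big\{0,\Big\lceil\big(G_c-z-\textstyle\sum_{i>c}f_ix_i\big)/f_c\Big\rceil\Big\},$$
and $z$ is achievable exactly when $z\ge G_{m+1}$, $x\le U$ and $\sum_ix_i\le n$. The optimum lies in $[G_{m+1},G_1]$ and is a multiple of $1/D$, where $D$ is a common denominator of the $f_i$ and $G_c$. Bisection finds it exactly in polynomial time. Ahmadi-Javid and Mohammadi (2027) give a related test for the competitive ratio without demand bounds.

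The rest of this section treats the overbooking model (1). For $p=(\theta,\lambda)$ with $\theta\in\Theta$ and $\lambda\in\{0,v_1,\dots,v_m\}$, let
$$w_i^p=r_i-q_i\min\{\lambda,v_i\}.$$
This is the value of a class $i$ booking when a seat is worth $\lambda$.

**Definition 3 (Ranked Classes).** *The classes are ranked by $\rho$ if $w^p_1/\rho_1\ge\dots\ge w^p_m/\rho_m$ for every $p$.*

**Proposition 4 (Linearized Regret).** *The ARM loss in environment $\theta$ is the maximum over $\lambda\in\{0,v_1,\dots,v_m\}$ of*
$$M_p(d,a)=\beta\Phi^*_\theta(d)-\lambda n-w^p\cdot a. \tag{3}$$
*If the classes are ranked by $\rho$, these losses are regular for $\rho$. The classes are ranked by $\rho=f$ if, in every environment,*
$$r\text{ is a multiple of }f,\quad\text{and both }q_i/f_i\text{ and }q_iv_i/f_i\text{ are nondecreasing in }i. \tag{4}$$

*Proof.* By duality for the capacity constraint, the minimum in (1) equals
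$$\max_{\lambda\ge0}\Big\{\lambda(q\cdot a-n)-\sum_i(\lambda-v_i)^+q_ia_i\Big\}=\max_{\lambda\ge0}\Big\{\sum_iq_ia_i\min\{\lambda,v_i\}-\lambda n\Big\}.$$
The expression is piecewise linear in $\lambda$ and eventually decreasing. It is therefore maximized at $0$ or at some $v_i$, which proves (3).

Property (R1) holds because $\Phi^*_\theta$ is nondecreasing, (R2) is the ranking, and (R3) follows from linearity. If (4) holds with $r=\varphi f$, then
$$w_i^p/f_i=\varphi-\min\{\lambda q_i/f_i,\ q_iv_i/f_i\}$$
is nonincreasing in $i$. $\square$

The two monotonicity requirements in (4) hold, for example, if $q_1\le\dots\le q_m$ and the denial cost is a nonnegative concave function of the fare on $[0,\infty)$. This covers a refund plus flat, proportional or capped proportional compensation.

Define
$$G_c^p=\max_{L\le d\le U}\Big\{\beta\Phi_\theta^*(d)-\lambda n-\sum_{i<c}(w_i^p)^+d_i\Big\}. \tag{5}$$
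Since $\beta\ge0$, substituting (1) makes (5) a linear program in $(d,y,s)$.

**Theorem 4 (Optimal Overbooking Policy).** *In the continuous model (1), let $\beta\ge0$ and let the classes be ranked by $\rho$. The least guarantee of any online policy, deterministic or randomized, is the value $z^*$ of*
$$\begin{aligned}\mathrm{LPOB}:\quad\min\ \ &z\\ \text{s.t.}\ \ &z+\sum_{i\ge c}w_i^px_i\ge G_c^p&&\text{for all }p\text{ and }c=1,\dots,m+1,\\&0\le x\le U.\end{aligned}$$
*It is attained by $\mathrm{NB}_\rho(x)$ for any optimal $x$. A number $z$ is at least $z^*$ if and only if it is feasible together with the vector given, for $c=m,\dots,1$, by*
$$x_c(z)=\max\Big\{0,\ \sup_{p:\,w_c^p>0}\frac{G_c^p-z-\sum_{i>c}w_i^px_i(z)}{w_c^p}\Big\}. \tag{6}$$
*For finite $\Theta$ and rational data, an optimal policy can be found in polynomial time.*

*Proof.* For the losses (3), the infimum in (2) takes $y_i=d_i$ if $w_i^p>0$ and $y_i=0$ otherwise. Hence
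$$H_c(x)=\sup_p\Big\{G_c^p-\sum_{i\ge c}w_i^px_i\Big\}.$$
These functions are lower semicontinuous, so $H$ attains its minimum on $[0,U]$, and this minimum is $z^*$.

A deterministic policy has the same guarantee under (3) as under the ARM losses. For a randomized policy, the expected ARM loss is at least the expectation of each of its pieces (3). Theorem 2 now gives the first two claims.

If $z\ge z^*$, the candidates at step $c$ of Theorem 3 form a nonempty interval whose left endpoint is (6). So $(x(z),z)$ is feasible. The converse is immediate. Finally, LPOB has at most $|\Theta|(m+1)^2$ constraints besides the bounds, and each right side comes from the linear program (5). $\square$

A policy earns a fraction $\beta$ of the hindsight net revenue in every case exactly when its guarantee is at most zero. So LPOB also determines the optimal competitive ratio.

For indivisible requests, the policy can be run in the background while $\lfloor a_i\rfloor$ actual bookings are held in each class. By (3), the regret is then at most $z^*+\sup_\theta\sum_ir_i$.

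**Theorem 5 (Closed-form Optimal Policy).** *In the continuous model (1), let $\beta\ge 0$. Suppose that every environment has $r=f$, a common denial cost $v_i=V$ with $Vq_1\ge f_1$, and $q_i/f_i$ nondecreasing in $i$. The values of $n$, $q$ and $V$ may vary with $\theta$. Put*
$$G_c=\sup_\theta G_c^{(\theta,0)},\qquad g_c=\frac{G_c-G_{c+1}}{f_c},\qquad N_\theta=n+\frac{G_1-\beta\Phi_\theta^*(U)}{V}.$$
*Then the least guarantee of any online policy is*
$$z^*=\max\Big\{G_{m+1},\ \sup_\theta\max_{1\le k\le m}\Big[G_k-\frac{f_k}{q_k}\Big(N_\theta-\sum_{c<k}q_cg_c\Big)\Big]\Big\}, \tag{7}$$
*and it is attained by $\mathrm{NB}_f(x^*)$, where*
$$x_c^*=\frac{(G_c-z^*)^+-(G_{c+1}-z^*)^+}{f_c}. \tag{8}$$

*Proof.* Condition (4) holds, so Theorem 4 applies with $\rho=f$. For $\lambda=0$, the objectives in (5) for $c$ and $c+1$ differ by $f_cd_c\in[0,f_cU_c]$. Thus $0\le g_c\le U_c$.

The constraints with $\lambda=0$ are $z+\sum_{i\ge c}f_ix_i\ge G_c$, and they include $z\ge G_{m+1}$. For $\lambda=V$, all weights $f_i-Vq_i$ are nonpositive. The right side then does not depend on $c$, and the strongest constraint is the one with $c=1$:
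$$z+f\cdot x-V(q\cdot x-n)\ge\beta\Phi^*_\theta(U). \tag{9}$$

Take $z\in[G_{m+1},G_1]$. Backward induction in (6) gives $\sum_{i\ge c}f_ix_i(z)=(G_c-z)^+$. So $x(z)$ has the form (8), lies in $[0,U]$, and meets the constraints with $\lambda=0$. Since $z+f\cdot x(z)=G_1$, constraint (9) becomes $q\cdot x(z)\le N_\theta$.

Let $\delta_1=q_1/f_1$ and $\delta_c=q_c/f_c-q_{c-1}/f_{c-1}\ge0$ for $c\ge2$. Summation by parts and the monotonicity of $G_c$ give
$$q\cdot x(z)=\sum_{c=1}^m\delta_c(G_c-z)^+=\max_{1\le k\le m}\sum_{c\le k}\delta_c(G_c-z)=\max_{1\le k\le m}\Big\{\sum_{c<k}q_cg_c+\frac{q_k}{f_k}(G_k-z)\Big\}.$$
Hence $z$ is achievable exactly when it is at least every bracketed term in (7). The value $z=G_1$ is achievable, because $x(G_1)=0$ and $N_\theta>0$. The least achievable value is therefore (7). $\square$

With one environment and $q_i=1$, there is $N_\theta=n$, and unit weights also rank the classes. The standard nested policy with buckets (8) then never oversells, which recovers the closed form of Lan (2023, Theorem 2).

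The term $G_{m+1}$ is absent from the formula stated there, and it is needed when $\sum_cg_c<n$. For $m=n=f_1=U_1=1$, $L_1=0$ and $\beta=1/2$, that formula gives $-1/2$, although the empty sequence has regret $0$.

**Corollary 1 (Overbooking Level).** *In Theorem 5, let $n$ and $V$ be fixed, and let all classes share one show-up rate $q\in[q^-,q^+]$. Let $R(K)$ be the hindsight revenue from demand $U$ with $K$ seats and no no-shows. If $\beta f_1\le Vq^-$, then*
$$z^*=\max\Big\{G_{m+1},\ \max_k\Big[G_k-f_k\Big(\hat n-\sum_{c<k}g_c\Big)\Big]\Big\},\qquad \hat n=\frac n{q^+}+\beta\,\frac{R(n/q^-)-R(n/q^+)}{Vq^+}.$$

*Proof.* As $Vq\ge f_1$, denials never pay in hindsight, so $\Phi_\theta^*(U)=R(n/q)$. The bracket in (7) depends on $\theta$ only through $N_\theta/q$. With $K=n/q$,
$$N_\theta/q=K\Big(1+\beta\,\frac{R(n/q^-)-R(K)}{Vn}\Big).$$
The slope of $R$ is at most $f_1$. So the slope of this expression in $K$ is at least $1-\beta f_1/(Vq)\ge0$, and its minimum $\hat n$ occurs at $q=q^+$. $\square$

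In this range, the authorized number of bookings is the level that risks no denial plus an allowance proportional to $\beta$.

## 5. Numerical Study

The examples here are calculated directly, and no simulation is involved.

The first uses the fares and demand bounds of Lan (2023): $f=(1050,567,527,350)$, $n=124$, $L=0.4\mu$ and $U=1.6\mu$, with $\mu=(17.3,45.1,73.6,19.8)$. Let fares be nonrefundable, and take a common show-up rate in $[0.8,0.9]$, $V=1500$ and $\beta=1$. Then
$$(G_1,\dots,G_5)=(99048.04,\ 80924.56,\ 66357.52,\ 11088,\ 0).$$
Corollary 1 gives $\hat n\approx144.50$, $z^*\approx12841$ and $x^*\approx(17.26,25.69,101.55,0)$. Replacing $\hat n$ by the denial-free level $124/0.9$ gives a guarantee of about $16384$. Accepting some risk of denial thus lowers the worst-case regret by about 22%.

The second example shows that the weights matter.

**Proposition 5 (Seats versus Revenue).** *For $0<\gamma\le1/2$, take one environment with $n=1$, $q=(1,1)$, $r=f=(\gamma^{-2},1)$ and $v=(1+\gamma)f$. Let $L=0$, $U=(2,1)$ and $\beta=1$. The optimal guarantee is $\gamma/(1+\gamma)$, attained by limits that count revenue. Every standard nested policy has guarantee at least $1-\gamma$.*

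*Proof.* Write $F=\gamma^{-2}$. Condition (4) holds, and
$$\Phi^*(d)=F\min\{d_1,1\}+\min\{d_2,(1-d_1)^+\}.$$
The data of LPOB are as follows.

| $\lambda$ | $w^p$ | $(G_1^p,G_2^p,G_3^p)$ |
|---|---|---|
| $0$ | $(F,\ 1)$ | $(F,\ 1,\ 0)$ |
| $1+\gamma$ | $(F-1-\gamma,\ -\gamma)$ | $(F-1-\gamma,\ 0,\ 0)$ |
| $(1+\gamma)F$ | $(-\gamma F,\ -\gamma)$ | $(-\gamma F,\ -\gamma F,\ -\gamma F)$ |

The constraints with $c=2$ give $z\ge\max\{1-x_2,\gamma x_2\}\ge\gamma/(1+\gamma)$. This value is feasible with $x=(1,1/(1+\gamma))$.

Now let seat limits $b_1\ge b_2$ have guarantee $z<1$, and put $a_2=\min\{b_2,1\}$. The profile $(0,1)$ forces $a_2\ge1-z$. On the profile $(2,0)$, each unit sold beyond capacity loses $\gamma F=1/\gamma$, which forces $b_1\le1+\gamma z$. On $\mathrm{LBH}(U)$, the net revenue is at most $F(b_1-a_2)+a_2$. Hence
$$z\ge F-F(1+\gamma z)+(F-1)(1-z).$$
This rearranges to $z\ge(F-1)/(F(1+\gamma))=1-\gamma$. $\square$

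The ratio of the two guarantees is at least $(1-\gamma^2)/\gamma$, which is unbounded as $\gamma\to0$. The last example shows that the ranking cannot simply be removed from Theorem 4.

**Proposition 6 (Unranked Classes).** *Take $r=f=(1,1)$, $v=(3,3)$, $n=1$, $L=U=(2,2)$, $\beta=1$, and two environments with $q=(1,0)$ and $q=(0,1)$. Some online policy has guarantee $1$. Every weighted nested policy, in either order of the classes, has guarantee at least $2$.*

*Proof.* The worst loss of a booking vector is $3-a_1-a_2+3\max_i(a_i-1)^+$. Accepting one unit of each class gives $1$.

Against a nested policy, send the top class first, and call it class 1 by symmetry. If both units are accepted, the loss is at least $3-4+3=2$. Otherwise the overall limit is reached, so $a_2=0$ and the loss is $3-a_1+3(a_1-1)^+\ge2$. $\square$

## 6. Conclusion

Under demand bounds, the optimality of nested booking limits follows from three ordinal properties of the loss and does not need a hard capacity. For divisible demand and ranked classes, this yields the exact minimax adjustable regret with overbooking, together with a static policy that attains it. When compensation grows with the fare, the limits may need to be stated in revenue.

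Two questions are not settled here. For unranked classes, nested policies can fail and the optimal policy is not identified. For indivisible requests, exact optimality is proved only for unit weights and deterministic policies, while rounding the revenue limits costs at most one booking's revenue per class.
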